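# The Price of Removing Message Passing: Pooling Width under Eigenbasis Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bag-of-Nodes (BoN) network applies one map to every node, pools the results once, and decodes the pooled vector. With a spectral embedding as input, it is known to be universal on graphs, whichever eigenbasis is supplied. How wide must the pooled vector be? We answer this question up to a constant factor, for continuous node maps that must work for every eigenbasis of the normalized adjacency matrix. On unweighted graphs with at most $n$ nodes, binary features and eigenvalue multiplicities at most $\mu$, the optimal width is $1$ for $\mu=1$ and $\Theta(n\mu)$ for $2\le\mu\le n$. Two graphs already force quadratic width. We give two markings of a union of 8-cycles that one scalar message passing layer separates, but that require BoN width $\lfloor n^2/256\rfloor$. A quadratic bound also holds for two featureless connected planar graphs of maximum degree four. The lower bounds allow exact arithmetic and arbitrary decoders.

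## 1 Introduction

Message Passing Graph Neural Networks (MP-GNNs) distinguish no more graphs than the 1-WL test (Xu et al., 2019; Morris et al., 2019). The Universal Bag-of-Nodes (UBoN) model (Anonymous, n.d.) escapes this limit with a simpler architecture. Each node receives its row of the eigenvalue-aware spectral embedding (EASE) $U\Lambda^{1/2}$. An MLP processes the rows separately, and a second MLP reads the sum of the results. The rows determine the graph, so the model is universal.

Everything the model knows about a graph passes through this one sum, whose dimension we call the *width*. The universality theorem does not bound the width, and there is reason to hope that it can be tiny. There are finitely many unweighted graphs of each size, and one real number can encode a multiset from a finite domain (Zaheer et al., 2017). The obstacle is that a graph with a repeated eigenvalue has a continuum of eigenbases. This leads to our question: how much width does a BoN need in order to be correct for all of them?

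We show that this ambiguity alone raises the width from one to $\Theta(n^2)$. That is the order needed for arbitrary continuous functions of $n$ points in $\mathbb R^n$. Our contributions concern continuous node maps, a single readout and worst-case eigenbases:

- We construct two graphs with binary features that one scalar message passing layer separates, but that need BoN width $\lfloor n^2/256\rfloor$.
- We obtain a quadratic bound without features, for two connected planar graphs of maximum degree four that 1-WL distinguishes.
- For binary features and multiplicities at most $\mu$, we determine the optimal width up to an absolute constant. It is $1$ for $\mu=1$ and $\Theta(n\mu)$ for $2\le\mu\le n$. With node identifiers and unrestricted multiplicities, it is $\Theta(n)$.

## 2 Related work

**Width of set networks.** Wagstaff et al. (2022) proved that universal sum pooling of $n$ scalars needs width $n$. For $n$ points in $[0,1]^d$, Syed et al. (2026) proved the lower bound $d(n-1)$, while $2nd+1$ suffices (Dym & Gortler, 2025; Amir et al., 2023). These lower bounds are the closest results to ours. From them we take the strategy of forcing a collision by a Borsuk–Ulam argument. From Syed et al. we also take the idea of using a few reserved inputs to give the colliding sets different labels. Their proofs move points freely in a cube and fit a target function to the collisions. Neither step is available here, since our inputs form finitely many orbits and the target is constant on each.

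**Other restrictions on set networks.** Zweig & Bruna (2022) proved exponential width bounds for analytic activations. Bhattacharyya (2026) proved size bounds on Boolean inputs when sums are noisy, and noted that one exact sum could encode the whole input. We restrict neither the precision nor the choice of continuous activation.

**Eigenbasis ambiguity.** Existing remedies include invariant architectures (Lim et al., 2023) and canonicalization (Ma et al., 2023). Hordan et al. (2026) gave a complete canonicalization for simple spectra, which becomes universal when followed by a set network. We know of no earlier width lower bound growing with $n$ for exact, continuous pooling of the spectral embeddings of unweighted graphs. For MP-GNNs, scalar features already attain 1-WL (Bravo et al., 2024).

**Tools.** Our topological lemma uses the cohomological method of Fadell & Husseini (1988). Imposing orthogonality through extra equations is familiar from work on Stiefel manifolds, as is the resulting Vandermonde polynomial (Chan et al., 2020; Crabb, 2022; Musin, 2026). Our marked 8-cycle is a form of the parity gadget of Cai et al. (1992). We remove the features by exchanging small subgraphs, in the tradition of Schwenk (1973) and Butler & Grout (2011).

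## 3 Preliminaries

A graph $\mathcal G=(\mathbb V,\mathbb E,X)$ is simple and unweighted, has no isolated nodes, and has features $X\in\{0,1\}^{\mathbb V}$. A node $v$ is *marked* if $X_v=1$, and the graph is *featureless* if $X=0$. Let $A$ and $D$ be the adjacency and degree matrices, and put
$$\hat A=I+D^{-1/2}AD^{-1/2}.$$
This positive semidefinite matrix is the one used in the proofs for UBoN. The self-loop normalization in the main text of that paper can have negative eigenvalues.

An *eigenbasis* is an orthogonal matrix $U$ with $\hat A=U\Lambda U^{\mathrm T}$, where $\Lambda$ is diagonal and sorted. Its EASE is $Z=U\Lambda^{1/2}$, with rows $Z_v$. When graphs have different sizes, we pad the rows with zeros to a common length $n$. We write $\delta_v$ for the indicator vector of $v$, and $[k]=\{1,\dots,k\}$.

**Definition 1.** *A **BoN of width** $m$ consists of a continuous map $\phi:\mathbb R^{1+n}\to\mathbb R^m$ and an arbitrary map $\rho:\mathbb R^m\to\mathbb R$. Its output is $\rho(\Phi(\mathcal G,U))$, where*
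$$\Phi(\mathcal G,U)=\sum_{v\in\mathbb V}\phi(X_v,Z_v).$$
*It **confuses** $\mathcal G$ and $\mathcal H$ if $\Phi(\mathcal G,U)=\Phi(\mathcal H,U')$ for some eigenbases $U$ of $\mathcal G$ and $U'$ of $\mathcal H$.*

Confusion depends only on the isomorphism classes. If a BoN confuses two graphs and its output is basis invariant, then it gives them the same output for *all* eigenbases.

**Definition 2.** *The **universal width** of a finite family of graphs is the least $m\ge1$ with the following property. For every isomorphism-invariant real function $f$ and every $\varepsilon>0$, some BoN of width $m$ satisfies $|\rho(\Phi(\mathcal G,U))-f(\mathcal G)|<\varepsilon$ for all graphs in the family and all their eigenbases.*

We write $W(n,\mu)$ for the universal width of the graphs with at most $n$ nodes on which every eigenvalue of $\hat A$ has multiplicity at most $\mu$.

### 3.1 An easy task for MP-GNNs

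All our lower bounds with features use the target
$$f_0(\mathcal G)=\sum_{v}X_v\,(AX)_v^2 .$$
It is the sum of the squared degrees in the subgraph induced by the marked nodes. One message passing layer with scalar messages computes it, followed by a sum of width one.

## 4 The width of universal networks without message passing

Section 4.1 gives the basic example, and Section 4.2 removes its features. Section 4.3 determines how the width depends on eigenvalue multiplicity.

### 4.1 Two graphs that force quadratic width

Take eight nodes $p_a,q_b,w_{ab}$, where $a,b\in\{+,-\}$, and join each $w_{ab}$ to $p_a$ and $q_b$. This gives the cycle
$$p_+,\ w_{++},\ q_+,\ w_{-+},\ p_-,\ w_{--},\ q_-,\ w_{+-}.$$

**Definition 3.** *Let $\mathcal G_d$ consist of $d$ disjoint copies of this cycle, with $w_{++}$ and $w_{--}$ marked in every copy. Obtain $\mathcal G_d^+$ by also marking $p_+$ and $q_+$ in one copy. Obtain $\mathcal G_d^-$ by marking $p_-$ and $q_+$ in that copy instead.*

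Then $f_0(\mathcal G_d^+)=6$ and $f_0(\mathcal G_d^-)=4$.

**Theorem 1.** *Let $d\ge2$ and $n=8d$. Every BoN of width less than $\lfloor n^2/256\rfloor$ confuses $\mathcal G_d^+$ and $\mathcal G_d^-$. In particular, it has error at least $1$ on $f_0$ for one of these graphs and some eigenbasis.*

For example, at $n=4096$ a BoN needs at least $65536$ pooled coordinates, even if it is designed for this pair alone.

The proof rotates eigenvectors between different cycles, in $\lfloor d/2\rfloor$ mutually orthogonal planes. If the width is too small, we can choose the planes and angles so that rotating forwards and backwards gives the same pooled vector, with at least one right angle. On one cycle, the two embeddings then exchange the rows of $p_+$ and $p_-$ and agree on $q_+$. We place the extra marks on that cycle. The details are in Appendix B.1.

### 4.2 Connected graphs without features

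The obstruction does not depend on node features or on disconnected components.

**Theorem 2.** *Let $d\ge2$ be a power of two and $n=23d+9$. There are two featureless connected planar graphs with $n$ nodes and maximum degree four such that four rounds of 1-WL distinguish them, but every BoN of width less than $d^2/4$ confuses them.*

Thus a BoN needs quadratic width merely to match 1-WL on planar graphs of bounded degree. By the next theorem, a constant factor more gives full universality. We prove Theorem 2 in Appendix B.2.

### 4.3 On the multiplicity of eigenvalues

The preceding graphs have eigenspaces of dimension $\Omega(n)$. It is natural to ask whether small eigenspaces are harmless.

**Theorem 3.** *We have $W(n,1)=1$. For $n\ge42$ and $2\le\mu\le n$,*
$$\frac{n\mu}{8000}\ \le\ W(n,\mu)\ \le\ n(\mu-1)+1 .$$
*The lower bound already holds for approximating $f_0$ with error less than $1$. At the upper bound, ReLU MLPs $\phi$ and $\rho$ can compute any invariant function exactly.*

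Sign ambiguity alone therefore costs no width, whereas double eigenvalues raise the width to $\Theta(n)$. The upper bound is a standard generic projection argument, and our contribution is the matching lower bound. It requires a graph with $O(k)$ nodes and simple spectrum that contains $k$ parity gadgets. We construct one in Appendix B.3.

## 5 Scope of the bounds

Table 1 collects the results, including the effect of node identifiers, which we treat in Appendix A.

Table 1: Universal width for graphs with at most $n$ nodes and binary features.

| Setting | Width |
|---|---|
| Simple spectrum | $1$ |
| Multiplicity at most $\mu$, for $2\le\mu\le n$ | $\Theta(n\mu)$ |
| All graphs | $\Theta(n^2)$ |
| All graphs, with node identifiers | $\Theta(n)$ |

**Choice of eigenbasis.** The lower bounds concern the worst eigenbasis. They do not bound the average error under a random basis. They also do not apply after a fixed, possibly discontinuous, rule has selected one basis for each graph.

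**Architecture.** We allow one readout. Networks with several pooling rounds fall outside Definition 1. So do networks that process $n\times n$ eigenspace projectors, such as BasisNet and UBoN-basis. Our upper bounds control the pooled width only, and not the size or precision of the MLPs.

**Graph class.** The lower bound in Theorem 3 uses binary features, unbounded degrees and the degree normalization in $\hat A$. We do not claim it for featureless graphs, for bounded degrees, or for the unnormalized adjacency matrix.

## 6 Conclusion

We determined, up to a constant factor, the width at which a continuous BoN with EASE becomes universal for every eigenbasis. In the worst case, the network needs a pooled coordinate for a constant fraction of the degrees of freedom in the choice of basis, although these carry no information about the graph. This cost arises even for a task that one scalar message passing layer solves. The sharp constant and the effect of further pooling rounds remain open.

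## References

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

Anonymous. Universal graph neural networks without message passing. Manuscript under double-blind review, n.d.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

S. Butler and J. Grout. A construction of cospectral graphs for the normalized Laplacian. *Electronic Journal of Combinatorics*, 18, 2011.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

Y. H. Chan, S. Chen, F. Frick, and J. T. Hull. Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited. *Topological Methods in Nonlinear Analysis*, 2020.

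M. C. Crabb. Borsuk–Ulam theorems for elementary abelian 2-groups. arXiv:2201.09564, 2022.

N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 2025.

E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8, 1988.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

S. Hordan, N. Dym, and T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, and S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. In *ICLR*, 2023.

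G. Ma, Y. Wang, and Y. Wang. Laplacian canonization: A minimalist approach to sign and basis invariant spectral embedding. In *NeurIPS*, 2023.

J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

O. R. Musin. Borsuk–Ulam type theorem for Stiefel manifolds and orthogonal mass partitions. arXiv:2603.18550, 2026.

A. J. Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.

A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. Universal approximation of functions on sets. *JMLR*, 23, 2022.

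K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep Sets. In *NeurIPS*, 2017.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. In *NeurIPS*, 2022.

## A Other positional encodings and readouts

Suppose that the nodes are numbered $1,\dots,|\mathbb V|$ and that $\phi$ also receives the number of its node. We require accuracy for every numbering and every eigenbasis.

**Theorem 4.** *With node identifiers, the universal width of all graphs with binary features and at most $n$ nodes, where $n\ge16$, lies between $\lfloor n/8\rfloor$ and $n$.*

The quadratic cost thus comes from the combination of basis ambiguity and anonymous nodes. The proof is in Appendix B.4.

Other common changes to the model do not help.

**Theorem 5.** *The lower bounds in Theorems 1–3 remain true if each pooled coordinate uses any one of sum, mean, maximum and minimum. They also remain true if EASE is replaced by $U$, or if only a fixed subset of the columns is kept.*

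The proof is in Appendix B.5.

## B Proofs

### B.1 Proof of Theorem 1

We use two standard facts about real vector bundles over compact manifolds. Cohomology has coefficients in $\mathbb F_2$.

1. If $Y$ is the projectivization of a rank-$r$ bundle over $B$, then $H^*(Y)$ is a free $H^*(B)$-module with basis $1,y,\dots,y^{r-1}$. Here $y$ is the first Stiefel–Whitney class of the tautological line bundle. This is a case of the Leray–Hirsch theorem (Hatcher, 2002, Theorem 4D.1).
2. If a sum of line bundles has a nowhere vanishing section, then the product of their first Stiefel–Whitney classes is zero (Milnor & Stasheff, 1974, §4).

We first prove a theorem of Borsuk–Ulam type. Let $V_2(\mathbb R^d)$ be the space of orthonormal pairs $(c,u)$.

**Lemma 1.** *Let $k\ge1$, $d\ge2$, $t=\lfloor d/2\rfloor$ and $m<k\lfloor d^2/4\rfloor$. For $i\in[k]$ and $j\in[t]$, let $\Delta_{ij}:V_2(\mathbb R^d)\times[0,1]\to\mathbb R^m$ be continuous, with*
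$$\Delta_{ij}(-c,u,\theta)=\Delta_{ij}(c,-u,\theta)=-\Delta_{ij}(c,u,\theta),\qquad \Delta_{ij}(c,u,0)=0 .$$
*Then there are $c_{ij},u_{ij},\theta_{ij}$ such that $c_{i1},u_{i1},\dots,c_{it},u_{it}$ are orthonormal for each $i$, and*
$$\max_{i,j}\theta_{ij}=1,\qquad \sum_{i,j}\Delta_{ij}(c_{ij},u_{ij},\theta_{ij})=0 .$$

*Proof.* For $c\in S^{d-1}$ and $M\in\mathbb R^d$ with $\|M\|\le1$, put $M^\perp=M-\langle M,c\rangle c$ and
$$\bar\Delta_{ij}(c,M)=\Delta_{ij}\big(c,\ M^\perp/\|M^\perp\|,\ \|M^\perp\|\big),$$
with value $0$ when $M^\perp=0$. This function is odd in each argument. It is continuous because $\Delta_{ij}$ is uniformly continuous and vanishes at $\theta=0$.

Let $\tilde Y$ be the space of tuples $(c_{ij},M_{ij})_{i,j}$ with $c_{ij}\in S^{d-1}$ and $\max_{i,j}\|M_{ij}\|=1$. The group of signs $((\epsilon_{ij}),\epsilon)\in\{\pm1\}^{kt+1}$ acts freely on $\tilde Y$ by
$$(c_{ij},M_{ij})\mapsto(\epsilon_{ij}c_{ij},\ \epsilon\,\epsilon_{ij}M_{ij}).$$
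The quotient $Y$ is the projectivization of $\bigoplus_{i,j}L_{ij}^{\oplus d}$ over $B=(\mathbb{RP}^{d-1})^{kt}$, where $L_{ij}$ is the tautological bundle of factor $(i,j)$. This sum has rank $ktd$.

Each character of the group defines a line bundle on $Y$, and multiplying characters adds their first Stiefel–Whitney classes. The character $\epsilon$ gives the tautological class $y$. The characters $\epsilon_{ij}$ give the generators $x_{ij}$ of
$$H^*(B)=\mathbb F_2[x_{ij}]/(x_{ij}^d).$$
Each of the following functions transforms by a character, and so is a section of a line bundle with the listed class.

| Function | Range of indices | Class |
|---|---|---|
| $\langle c_{ij},c_{il}\rangle$ | all $i$ and $j<l$ | $x_{ij}+x_{il}$ |
| $\langle M_{ij},M_{il}\rangle$ | all $i$ and $j<l$ | $x_{ij}+x_{il}$ |
| $\langle c_{ij},M_{il}\rangle$ | all $i,j,l$ | $y+x_{ij}+x_{il}$ |
| a coordinate of $\sum_{i,j}\bar\Delta_{ij}(c_{ij},M_{ij})$ | all $m$ coordinates | $y$ |

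The product of these classes is a polynomial in $y$ of degree $m+kt^2$. Since $t(d-t)=\lfloor d^2/4\rfloor$, this degree is less than $ktd$. By the Vandermonde identity in characteristic two, the leading coefficient is
$$\prod_{i}\prod_{j<l}(x_{ij}+x_{il})^2=\prod_i\ \sum_{\sigma\in S_t}\ \prod_{j=1}^t x_{i,\sigma(j)}^{2(j-1)} .$$
The monomials in the expansion are distinct, and every exponent is at most $2t-2<d$. The coefficient is therefore nonzero in $H^*(B)$. By Fact 1 the product is nonzero in $H^*(Y)$. By Fact 2 all the functions have a common zero.

At this zero, set $\theta_{ij}=\|M_{ij}\|$, and set $u_{ij}=M_{ij}/\theta_{ij}$ when $\theta_{ij}>0$. For each $i$, the vectors $c_{ij}$ and the vectors $u_{ij}$ defined so far are orthonormal. As $2t\le d$, we can choose the remaining $u_{ij}$ to preserve this. Their terms vanish because $\theta_{ij}=0$. □

Next we isolate the graph structure to which Lemma 1 applies.

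**Definition 4.** *A **cell** of $\mathcal G$ consists of a feature-preserving automorphism $\tau$ of order two and an orthogonal decomposition*
$$\{\xi\in\mathbb R^{\mathbb V}:\xi\circ\tau=-\xi\}=E\oplus E'$$
*into $\hat A$-invariant subspaces. Its **nodes** are those moved by $\tau$. Its **reflection** $R$ acts as $-I$ on $E$ and as $I$ on $E^\perp$. Two cells are **alike** if $\hat A$ has the same spectrum, with multiplicities, on their spaces $E$, and also on their spaces $E'$.*

Vectors in $E\oplus E'$ vanish outside the nodes of the cell.

**Lemma 2.** *Suppose $\mathcal G$ has $kd$ node-disjoint cells, divided into $k$ groups of $d\ge2$ alike cells. For every BoN of width $m<k\lfloor d^2/4\rfloor$, there are eigenbases $U,U'$, with embeddings $Z,Z'$, and one of these cells, with reflection $R$, such that:*

1. *$\Phi(\mathcal G,U)=\Phi(\mathcal G,U')$;*
2. *$Z'_v=(RZ)_v$ for every node $v$ of that cell;*
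3. *$Z'_v=Z_v$ for every node $v$ outside all $kd$ cells.*

*Proof.* Index the cells by $(i,s)\in[k]\times[d]$. Choose orthonormal eigenvectors $e_{is1},e_{is2},\dots$ spanning $E_{is}$, so that the eigenvalue of $e_{isr}$ does not depend on $s$. Choose $e'_{isr}$ in $E'_{is}$ in the same way. Fix an orthonormal eigenbasis of the orthogonal complement of all these spaces. The fixed vectors are invariant under every $\tau_{is}$.

For each $i$, let $(\alpha_{is})_{s\in[d]}$ and $(\beta_{is})_{s\in[d]}$ be orthonormal bases of $\mathbb R^d$. The vectors
$$\sum_s\alpha_{is}(l)\,e_{isr},\qquad \sum_s\beta_{is}(l)\,e'_{isr}\qquad(l\in[d]),\tag{1}$$
together with the fixed vectors, form an eigenbasis. We sort its columns by one fixed permutation.

The row of a node outside all cells is constant. The row of a node $v$ in cell $(i,s)$ consists of the blocks $e_{isr}(v)\alpha_{is}$ and $e'_{isr}(v)\beta_{is}$, zeros, and the values of the fixed vectors at $v$. Hence the cell contributes a continuous function $\psi_{is}(\alpha_{is},\beta_{is})$ to $\Phi$. Negating both arguments exchanges the rows of $v$ and $\tau_{is}v$. These nodes have equal features, so
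$$\psi_{is}(-\alpha,-\beta)=\psi_{is}(\alpha,\beta).\tag{2}$$

For $j\le\lfloor d/2\rfloor$, $(c,u)\in V_2(\mathbb R^d)$ and $\omega\in\mathbb R$, define
$$\Psi_{ij}(c,u,\omega)=\psi_{i,2j-1}(c\cos\omega+u\sin\omega,\ c)+\psi_{i,2j}(u\cos\omega-c\sin\omega,\ u).\tag{3}$$
Equation (2) gives
$$\Psi_{ij}(-c,u,\omega)=\Psi_{ij}(c,-u,\omega)=\Psi_{ij}(c,u,-\omega).$$
Thus Lemma 1 applies to
$$\Delta_{ij}(c,u,\theta)=\Psi_{ij}(c,u,\pi\theta/2)-\Psi_{ij}(c,u,-\pi\theta/2).$$

Take the resulting $c_{ij},u_{ij},\theta_{ij}$. Define $U$ by giving cells $(i,2j-1)$ and $(i,2j)$ the arguments in (3), with $\omega=\pi\theta_{ij}/2$. Define $U'$ by using $-\omega$ instead. If $d$ is odd, let $\alpha_{id}=\beta_{id}$ be a unit vector orthogonal to all $c_{ij},u_{ij}$ of group $i$, the same in both cases. These choices give orthonormal bases as required in (1).

The difference of the pooled vectors is $\sum_{i,j}\Delta_{ij}=0$, which proves item 1. Item 3 holds by construction. Finally, choose $(i,j)$ with $\theta_{ij}=1$. Cell $(i,2j-1)$ has arguments $(u_{ij},c_{ij})$ in $U$ and $(-u_{ij},c_{ij})$ in $U'$. Applying its reflection to the columns (1) negates exactly its first argument. This proves item 2. □

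*Proof of Theorem 1.* On each cycle of $\mathcal G_d$, let $\tau$ negate both signs $a$ and $b$. It preserves the marks. Identifying signs with $\pm1$, put
$$E=\operatorname{span}\Big\{\delta_{p_+}-\delta_{p_-},\ \sum_{a,b}a\,\delta_{w_{ab}}\Big\},\qquad
E'=\operatorname{span}\Big\{\delta_{q_+}-\delta_{q_-},\ \sum_{a,b}b\,\delta_{w_{ab}}\Big\}.\tag{4}$$
In each space, $A$ sends the first vector to the second, and the second to twice the first. Also $D=2I$. We therefore have $d$ alike cells. The reflection of a cell exchanges $\delta_{p_+}$ with $\delta_{p_-}$ and fixes $\delta_{q_+}$.

Apply Lemma 2 with $k=1$, noting that $d^2/4=n^2/256$. On the selected cycle,
$$Z'_{p_-}=Z_{p_+},\qquad Z'_{q_+}=Z_{q_+}.$$
Put the extra marks on this cycle, which does not change $\hat A$. With $\eta(z)=\phi(1,z)-\phi(0,z)$, we obtain
$$\begin{aligned}
\Phi(\mathcal G_d^+,U)&=\Phi(\mathcal G_d,U)+\eta(Z_{p_+})+\eta(Z_{q_+})\\
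&=\Phi(\mathcal G_d,U')+\eta(Z'_{p_-})+\eta(Z'_{q_+})=\Phi(\mathcal G_d^-,U').
\end{aligned}\tag{5}$$
The isomorphism classes of the two graphs do not depend on the selected cycle. □

### B.2 Proof of Theorem 2

We replace marks by two kinds of *limb*. A limb at $v$ has two inner nodes adjacent to $v$. A *square* has one outer node, adjacent to both inner nodes. A *fork* has two outer nodes, one adjacent to each inner node. The node $v$ is not part of the limb. We fix an ordering of the nodes of each kind of limb.

**Lemma 3.** *Let $\mathcal G$ be featureless, and let $\mathcal G'$ arise by exchanging a square at $v$ with a fork at $v'$, where $v,v'$ lie outside both limbs. Each eigenbasis $U$ of $\mathcal G$ gives an eigenbasis $TU$ of $\mathcal G'$ with the same EASE rows outside the two limbs. The difference $\Phi(\mathcal G',TU)-\Phi(\mathcal G,U)$ depends only on $\phi$ and on the seven ordered EASE rows of the old limbs.*

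*Proof.* Let $S=\hat A-I$. For a limb at $v$, let $\xi_{\rm in}$ and $\xi_{\rm out}$ be the indicator vectors of its inner and outer nodes, scaled to unit length. For both kinds of limb,
$$S\xi_{\rm in}=\deg(v)^{-1/2}\delta_v+\xi_{\rm out}/\sqrt2,\qquad S\xi_{\rm out}=\xi_{\rm in}/\sqrt2 .$$
The vectors supported on the limb and orthogonal to these two form an $S$-invariant space $K$. The action of $S$ on $K$ depends only on the kind of limb.

Define an isometry $T$ as follows. It is the identity outside the two limbs. At each of $v$ and $v'$, it sends the old $\xi_{\rm in},\xi_{\rm out}$ to the new ones. It identifies the space $K$ of the old square with that of the new square, and does the same for the fork.

Degrees outside the limbs are unchanged, so the displayed formulas and symmetry give $TS_{\mathcal G}=S_{\mathcal G'}T$. Hence $TU$ is an eigenbasis, with embedding $TZ$. Its seven new rows are fixed linear combinations of the seven old rows, and all other rows are unchanged. □

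*Proof of Theorem 2.* Build a featureless graph $\mathcal H$ from $d$ copies of the 8-cycle:

- Attach a square to each of $p_+,p_-,q_+,q_-$ in each copy.
- In each copy, add a node $o$ adjacent to $w_{++},w_{--}$ and a node $o'$ adjacent to $w_{+-},w_{-+}$.
- Make the $d$ nodes $o$ the leaves of a complete binary tree.
- Join two new nodes $s_1,s_2$ to the root, and attach a fork to each.

There are $22d+(d-1)+10=23d+9$ nodes. To obtain $\mathcal H^\pm$, choose one copy. Exchange its square at $p_\pm$ with the fork at $s_1$, and its square at $q_+$ with the fork at $s_2$. The automorphisms of the tree are transitive on its leaves, so the chosen copy does not affect the isomorphism classes.

Both graphs are connected and have maximum degree four. They are planar because each biconnected component is an edge, a 4-cycle or a subdivision of $K_4$.

The only nodes of degree one are the outer nodes of the forks. Three rounds of 1-WL identify these nodes, then their neighbors, and then the two nodes carrying forks. Exactly one node is adjacent to both carriers. Its third neighbor is $o$, of degree three, in $\mathcal H^+$, and $o'$, of degree two, in $\mathcal H^-$. The fourth round therefore distinguishes the graphs.

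In $\mathcal H$, extend each $\tau$ to the squares, respecting their orderings and fixing $o,o'$. Enlarge $E$ in (4) by the three vectors $\delta_v-\delta_{\tau v}$ with $v$ in the square at $p_+$. Enlarge $E'$ similarly at $q_+$. Every vector in these spaces sums to zero over the neighbors of $o$, and over those of $o'$. It follows that both spaces are invariant under $A$ and $D$. We again have $d$ alike cells.

Apply Lemma 2, and perform the exchanges in the selected copy. The rows of $Z'$ on the square at $p_-$ equal the rows of $Z$ on the square at $p_+$. The two embeddings agree on the square at $q_+$ and on both forks. By Lemma 3, passing from $(\mathcal H,U)$ to $\mathcal H^+$ changes the pooled vector by the same amount as passing from $(\mathcal H,U')$ to $\mathcal H^-$. The initial pooled vectors are equal, so the final ones are equal. □

### B.3 Proof of Theorem 3

We first construct a graph $N_{k,\ell}$ for $k,\ell\ge1$.

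- Take $k$ *blocks*. Each consists of our 8-cycle, the edges $p_+p_-$ and $q_+q_-$, all six edges among the nodes $w_{ab}$, and a hub adjacent to $p_+,p_-$ and all four $w_{ab}$.
- Add nodes $z_1,\dots,z_k$. Join $z_l$ to the four nodes $w_{ab}$ of block $i$ whenever $l\le i$.
- Add a path $r_0r_1\cdots r_\ell$, and join $r_0$ to every $z_l$.

There are $10k+\ell+1$ nodes. In block $i$, the nodes $p_a$, the nodes $q_b$ and the hub have degrees $4$, $3$ and $6$. The nodes $w_{ab}$ have degree $\gamma_i=i+6\ge7$.

**Lemma 4.** *For every $k\ge1$, there is $\ell\in[10k]$ such that the matrix $\hat A$ of $N_{k,\ell}$ has simple spectrum.*

*Proof.* We study $A\xi=\lambda D\xi$, which corresponds to the eigenvalue $1+\lambda$ of $\hat A$. Call $\xi$ *even* if it is constant on each of the sets $\{p_a\}$, $\{q_b\}$ and $\{w_{ab}\}$ in every block. The orthogonal complement of the even vectors is the sum, over all blocks, of the spaces $E,E'$ in (4) and the line spanned by $\sum_{a,b}ab\,\delta_{w_{ab}}$. Each of these spaces is invariant under $A$ and $D$. We call their $5k$ eigenvalues *local*. They do not depend on $\ell$.

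*Step 1: the local eigenvalues are distinct.* In block $i$, the line has eigenvalue $-1/\gamma_i$. For a vector in $E$ with values $P$ at $p_+$ and $F$ at $w_{++}$, the equations are
$$2F-P=4\lambda P,\qquad P-F=\gamma_i\lambda F .$$
For $E'$, replace $4$ by $3$. Thus $(\kappa\lambda+1)(\gamma_i\lambda+1)=2$, with $\kappa=4$ or $\kappa=3$. In particular $\lambda\ne0$, and $x=1/\lambda$ satisfies
$$x(x-\kappa)=\gamma_i(x+\kappa).\tag{6}$$
The two roots have negative product, so they are distinct. Comparing signs shows that both exceed $-\kappa$, so neither equals any $-\gamma_j$. We can rewrite (6) as
$$\gamma_i=x-2\kappa+\frac{2\kappa^2}{x+\kappa}.$$
Hence, for fixed $\kappa$, a root determines $i$.

Suppose $x$ is a root for $\kappa=4$ in block $i$ and for $\kappa=3$ in block $j$. The two monic integer quadratics differ, since their equality would force $\gamma_i=3$. Their common root is therefore rational, and hence an integer. Then $x+4$ and $x+3$ are positive divisors of $32$ and $18$, respectively. This leaves $x=0$ or $x=-2$, which give $\gamma_i=0$ or $\gamma_i=6$. Both are impossible.

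*Step 2: an even solution with $\xi(r_\ell)=0$ is zero.* The equations along the path show that $\xi$ vanishes on the whole path. Let $P_i,Q_i,F_i,H_i$ be its values on $p_a,q_b,w_{ab}$ and the hub of block $i$, and let $g_l=\xi(z_l)$. The remaining equations are
$$(4\lambda-1)P_i-H_i=2F_i,\qquad 3\lambda H_i-P_i=2F_i,\qquad(3\lambda-1)Q_i=2F_i,\tag{7}$$
$$(\lambda\gamma_i-3)F_i-P_i-Q_i-H_i=g_1+\dots+g_i,\tag{8}$$
$$\lambda\deg(z_l)\,g_l=4(F_l+\dots+F_k),\qquad g_1+\dots+g_k=0.\tag{9}$$

Suppose some $F_i$ is nonzero, and take the largest such $i$. By (9), $\lambda g_i\ne0$ and $g_l=0$ for $l>i$. Hence $g_1+\dots+g_i=0$.

Equation (7) gives $(12\lambda^2-3\lambda-1)H_i=8\lambda F_i\ne0$ and $3\lambda\ne1$. The system (7) is therefore nonsingular. It is the same in every block, so $P_j+Q_j+H_j=sF_j$ for a number $s$ independent of $j$. Equation (8) at $i$ now gives $\lambda\gamma_i-3-s=0$. At any $j$, it becomes
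$$\lambda(j-i)F_j=g_1+\dots+g_j .$$
Multiply by $4F_j/\lambda$, sum over $j\le i$, and use (9):
$$4\sum_{j\le i}(j-i)F_j^2=\sum_{l\le i}\deg(z_l)\,g_l^2 .$$
The left side is at most zero, while the right side is positive. This contradiction shows that every $F_i$ is zero.

If $\lambda=0$, then (7) gives $P_i=Q_i=H_i=0$, and (8) gives $g=0$. If $\lambda\ne0$, then (9) gives $g=0$, and (7)–(8) give
$$P_i+H_i=4\lambda P_i,\qquad P_i=3\lambda H_i,\qquad Q_i=-4\lambda P_i .$$
If $P_i\ne0$, then $Q_i\ne0$, so $\lambda=1/3$ by (7). This implies $H_i=P_i$ and $2P_i=4P_i/3$, a contradiction. Hence $\xi=0$ in all cases.

Evaluation at $r_\ell$ is thus injective on each even eigenspace. So the spectrum on even vectors is simple for every $\ell$.

*Step 3: choosing $\ell$.* It remains to keep the even eigenvalues away from the local ones. The graph is connected and not bipartite, so each local eigenvalue is $\lambda=\cos\vartheta$ with $0<\vartheta<\pi$. Say that $\lambda$ *excludes* $\ell$ if it is also an even eigenvalue of $N_{k,\ell}$. By Step 2, we can then normalize the even eigenvector by $\xi(r_\ell)=1$. The path equations give $\xi(r_j)=\cos((\ell-j)\vartheta)$.

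Suppose $\lambda$ excludes two lengths $\ell\ne\ell'$, with eigenvectors $\xi,\xi'$. Outside $r_1,r_2,\dots$, the two matrices $A-\lambda D$ have the same symmetric principal submatrix. Pair the equations for $\xi$ on these nodes with $\xi'$, do the reverse, and subtract. Only the edge $r_0r_1$ contributes, so
$$0=\xi(r_0)\xi'(r_1)-\xi'(r_0)\xi(r_1)=\sin\vartheta\,\sin((\ell'-\ell)\vartheta).$$
Thus the two lengths are not consecutive. Moreover $\vartheta/\pi$ is rational, so $2\lambda$ is an algebraic integer.

If $\lambda$ were irrational, then by (6) the norm of $2\lambda$ would be $-4/(\kappa\gamma_i)$, which is not an integer. So $\lambda$ is rational, and $0<|\lambda|<1$ forces $\lambda=\pm1/2$. Since $x=2$ does not satisfy (6), we have $\lambda=-1/2$.

Among the lengths in $[10k]$, the eigenvalue $-1/2$, if it is local, excludes at most $5k$. Every other local eigenvalue excludes at most one. At most $10k-1$ lengths are excluded in total, and any remaining length works. □

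*Proof of the lower bound in Theorem 3.* Put
$$d=\min\{\mu,\lfloor n/21\rfloor\}\ge2,\qquad k=\lfloor n/(21d)\rfloor\ge1 .$$
Take $d$ disjoint copies of the graph in Lemma 4. The result has at most $d(20k+1)\le n$ nodes, and every eigenvalue has multiplicity $d\le\mu$. Mark $w_{++}$ and $w_{--}$ in every block. Each block gives a cell through (4), and the $d$ copies of block $i$ are alike.

Suppose $m<k\lfloor d^2/4\rfloor$. Lemma 2 and the calculation (5) give a block for which the BoN confuses the additional markings $\{p_+,q_+\}$ and $\{p_-,q_+\}$. In that block, the marked nodes induce a three-edge star in the first case and a three-edge path in the second. These contribute $12$ and $10$ to $f_0$, and all other contributions agree. The BoN therefore has error at least $1$ on some input.

Finally, $k\ge n/(42d)$, $\lfloor d^2/4\rfloor\ge2d^2/9$ and $d\ge\mu/42$. Hence
$$k\lfloor d^2/4\rfloor\ge\frac{nd}{189}\ge\frac{n\mu}{8000}.\qquad\square$$

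*Proof of the upper bound in Theorem 3, including $\mu=1$.* We use a dimension count as in Dym & Gortler (2025). Let $\sigma:\mathbb R^{1+n}\to\mathbb R^N$ list all monomials of degree at most $n$. The sum of $\sigma$ over a multiset of at most $n$ points determines that multiset. Indeed, the constant monomial gives its size. Two multisets of equal size can then be compared by applying Newton's identities to a linear form that is injective on their union.

The multiset of rows $(X_v,Z_v)$ determines the graph up to isomorphism, because $ZZ^{\mathrm T}=\hat A$. For non-isomorphic $\mathcal G,\mathcal H$, the difference $\Sigma(U,U')$ of their monomial sums is therefore never zero.

The eigenbases of a graph with multiplicities $\mu_1,\mu_2,\dots$ form a compact manifold of dimension
$$\sum_j\binom{\mu_j}{2}\le\frac{n(\mu-1)}2 .$$
Put $m=n(\mu-1)+1$. The triples $(U,U',L)$ with $L\in\mathbb R^{m\times N}$ and $L\Sigma(U,U')=0$ form a smooth manifold of dimension at most
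$$n(\mu-1)+m(N-1)<mN .$$
Its projection to the space of matrices $L$ has measure zero. There are finitely many pairs of graphs, so some $L$ avoids all these projections.

For $\phi=L\sigma$, the sets of pooled vectors of the different isomorphism classes are compact and pairwise disjoint. They remain so when $\phi$ is replaced by a sufficiently close approximation on the compact set of possible rows. We choose a ReLU MLP, since these approximate every continuous function uniformly on compact sets (Leshno et al., 1993).

For each class, the same theorem gives a ReLU MLP that exceeds $1$ on its pooled set and is negative on all the others. Clipping the output to $[0,1]$ gives an exact indicator of the class. A linear combination of these indicators computes any invariant function. □

### B.4 Proof of Theorem 4

*Proof.* For the upper bound, take parameters $\zeta_{v,x}$ for $v\in[n]$ and $x\in\{0,1\}$, and put $\phi(v,X_v,Z_v)=\zeta_{v,X_v}Z_v\in\mathbb R^n$. Then
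$$\|\Phi(\mathcal G,U)\|^2=\sum_{v,v'}\hat A_{vv'}\,\zeta_{v,X_v}\zeta_{v',X_{v'}},$$
which does not depend on $U$. As a polynomial in $\zeta$, it determines the numbered graph: the square terms give the nodes and features, and the mixed terms give the edges. Finitely many distinct polynomials take distinct values at a generic point. At such a point, $\rho$ can recover any target from $\|\Phi\|^2$.

For the lower bound, let $d=\lfloor n/8\rfloor$ and suppose $m<d$. Fix a numbering of $\mathcal G_d^+$, with the extra marks on the first cycle. Use the eigenbases (1) with $k=1$, keeping all $\beta_{1s}$ fixed. The four nodes $w_{ab}$ of the first cycle contribute a continuous function $\chi(\alpha_{11})\in\mathbb R^m$. The Borsuk–Ulam theorem gives $\alpha_{11}\in S^{d-1}$ with $\chi(\alpha_{11})=\chi(-\alpha_{11})$.

Complete this vector to an orthonormal basis to obtain $U$. Put $U'=RU$, where $R$ is the reflection of the first cycle. Number $\mathcal G_d^-$ by exchanging the identifiers of $p_+$ and $p_-$ on that cycle. These two nodes have now exchanged identifiers, features and rows. The four nodes $w_{ab}$ have the same total contribution, and all other inputs are unchanged. Thus the network confuses $\mathcal G_d^+$ and $\mathcal G_d^-$. □

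### B.5 Proof of Theorem 5

*Proof.* Each lower bound compares graphs of equal size and equal spectrum. Its proof uses only that $Z$ is $U$ times a fixed matrix on the right. This covers both $U$ itself and the removal of columns. Equal sizes also make mean pooling equivalent to sum pooling.

A minimum becomes a maximum after negation. For each coordinate $\phi_j$ pooled by maximum, use $e^{T\phi_j}$ with sum pooling instead, where $T$ is a positive integer. The width is unchanged, so the lower bound gives a collision for every $T$. The two graphs come from a finite list of pairs, and their eigenbases lie in compact sets. Along a subsequence, the pair is fixed and the eigenbases converge. Since
$$0\le\frac1T\log\sum_ve^{T\phi_j(X_v,Z_v)}-\max_v\phi_j(X_v,Z_v)\le\frac{\log n}{T},$$
the limiting eigenbases give equal maxima. The sum coordinates remain equal by continuity. □
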